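\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\ot}{\otimes}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\GG}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\no}[1]{{:}\,#1\,{:}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
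\DeclarePairedDelimiter\ip{\langle}{\rangle}

\begin{document}

\title{An entropic polynomial Freiman--Ruzsa theorem\\ for fermionic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two copies of an even fermionic state leave a balanced beam splitter uncorrelated exactly when the state is Gaussian.
Recent work on Gaussianity testing made such characterizations robust for states close to Gaussian.
We prove an inverse theorem that holds at every scale.
If mixing two even states raises their average entropy by~$\delta$, then both are within entropic Ruzsa distance $700\delta$ of one Gaussian state, for every~$\delta$ and every number of modes.
This is a fermionic counterpart of the entropic polynomial Freiman--Ruzsa theorem.
For states whose covariance matrix has norm bounded away from one, we obtain an entropic central limit theorem whose rate does not depend on the number of modes.
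A pure state of definite parity whose two copies generate entanglement~$\delta$ has on average $O(\delta)$ quasiparticles over a Gaussian vacuum, and has Gaussian fidelity at least $e^{-O(\delta+\delta^2)}$.
We also show that the fidelity bound $e^{-O(\delta)}$ is false.
The proofs follow the self-energy of a state along a fermionic heat flow.
\end{abstract}

\section{Introduction}
Fermionic Gaussian states describe free fermions.
They are the starting point of Hartree--Fock and BCS theory, and they can be simulated classically.
They can also be recognized by interference, since two copies of a Gaussian state are unchanged by a beam splitter.
Bri\"et, Castro-Silva, Walter, and Witteveen~\cite{BCWW}, and independently~\cite{Iyer,Rad,West}, showed that for pure states this symmetry is robust, with constants independent of the number of modes.
A state that has the symmetry up to a small error is close to a Gaussian state.

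For stabilizer states, which are a discrete analogue, one can also describe the states whose error is \emph{large}~\cite{AD,BvDH,MT}.
Those results rest on the polynomial Freiman--Ruzsa (PFR) theorem of Gowers, Green, Manners, and Tao~\cite{GGMT}.
In entropic form, it says that two random variables in $\mathbb F_2^m$ at Ruzsa distance~$\delta$ are both within Ruzsa distance $11\delta$ of the uniform distribution on one subgroup, for all $\delta$ and~$m$.
This suggests a question: what can be said about a fermionic state that generates entropy~$\delta$ on a beam splitter, when $\delta$ is, say, $100$ or~$\sqrt m$?

We answer it by proving the corresponding theorem for fermions.
All states are on $m<\infty$ modes and are \emph{even}, that is, they commute with parity.
Let $\rho\boxplus\sigma$ be the state of one output of a balanced beam splitter with inputs $\rho$ and~$\sigma$.
With $S$ the von Neumann entropy, the \emph{Ruzsa distance} is
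\[
 d[\rho;\sigma]\coloneqq S(\rho\boxplus\sigma)-\tfrac12S(\rho)-\tfrac12S(\sigma).
\]
It equals half the mutual information between the two outputs.
For pure inputs it is their entanglement entropy.
As in the classical case, $d[\rho;\rho]$ need not vanish.

\begin{theorem}[Entropic PFR theorem for fermions]\label{thm:pfr}
Let $\rho,\sigma$ be even states, and let $\gamma$ be the Gaussian state whose covariance matrix is the average of theirs. Then
\[
 \tfrac12\,d[\rho;\sigma]\;\leq\; d[\rho;\gamma]+d[\sigma;\gamma]\;\leq\;700\,d[\rho;\sigma].
\]
\end{theorem}

\noindent
The upper bound is the main result.
Its proof also controls the relative entropy to the Gaussian state $\gamma_\rho$ that has the same covariance matrix $\Gamma_\rho$ as~$\rho$.
From now on $C$ denotes a universal constant, which may change from line to line.

\begin{theorem}[Entropy jump]\label{thm:jump}
Let $\rho$ be an even state on $m$ modes. Put $\delta=S(\rho\boxplus\rho)-S(\rho)$ and $\nu=\frac12(1-\norm{\Gamma_\rho}_\infty)$. Then
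\[
 \delta\;\leq\; D(\rho\|\gamma_\rho)\;\leq\; C\,\delta\,\min\Bigl\{\log\frac e\nu,\ \log\frac{2em}\delta\Bigr\},
\]
where the right-hand side is zero if $\delta=0$.
Both logarithms are necessary.
\end{theorem}

\noindent
Self-convolution preserves the covariance matrix.
So if $\nu>0$, each step of the iteration $\rho\mapsto\rho\boxplus\rho$ removes a fraction $\Omega(1/\log(e/\nu))$ of the relative entropy, whatever the number of modes.
For probability densities no such inequality holds, even on the line~\cite{CFP}.

For a pure state $\psi$, let $F_\GG(\psi)$ be the largest overlap $\abs{\ip{g|\psi}}$ with a pure Gaussian state~$g$.
Let $N_g$ be the operator that counts quasiparticles over the vacuum~$g$.

\begin{theorem}[Pure states]\label{thm:pure}
Let $\psi$ be a pure state of definite parity on $m$ modes, and put $\delta=S(\psi\boxplus\psi)$.
\begin{enumerate}[(i),itemsep=0pt]
\item There is a pure Gaussian state $g$ with $\ip{N_g}_\psi\log2\leq d[\psi;g]\leq C\delta$.
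\item We have $-\log F_\GG(\psi)^2\leq C\delta\min\{1+\delta,\ \log(2em/\delta)\}$.
\item For every $N$ there is such a state on $N^3$ modes with $\delta\leq6N\log2$ and $-\log F_\GG(\psi)^2\geq\frac12N\log N-CN$.
\end{enumerate}
\end{theorem}

\noindent
Thus bounded entanglement forces an overlap with a Gaussian state that does not depend on the number of modes.
By~(iii), this overlap need not be polynomial in $e^{-\delta}$, so the linear bound of Theorem~\ref{thm:pfr} has no analogue for the log-fidelity.
The best bound in~(ii) that depends on $\delta$ alone has order between $\delta\log\delta$ and $\delta^2$ for large~$\delta$, and we do not determine it.
Our hypotheses concern entropies, and we make no claims about the sample complexity of tests or about bosons.

\subsection{Techniques}
We mix each state with a growing amount $t$ of the Gaussian state~$\gamma$ and integrate the entropy production, as in Stam's proof of the entropy power inequality~\cite{Stam,KS}.
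The entropy production is determined by a family of positive semidefinite $2m\times2m$ matrices $\Sigma_\rho(s,t)$, where $s>0$ is a spectral parameter.
They measure how strongly the state couples linear to nonlinear odd operators, and they vanish for Gaussian states.
In the language of many-body theory, they form the \emph{self-energy} of the modular Hamiltonian.

The proof rests on two matrix inequalities (Theorem~\ref{thm:three}):
\[
 \Sigma_{\rho\boxplus\rho}(s,t)\leq\Sigma_\rho(s,2^{2/3}t)
 \qquad\text{and}\qquad
 \Sigma_\rho(s,2t+1)\leq\Sigma_\rho(2s,t).
\]
The first says that convolution does at least as much as multiplying the noise by $2^{2/3}$.
It holds because an odd polynomial in the Gaussian noise with no linear part starts in degree three.
It implies that $\delta$ bounds the rate at which the self-energy decays in~$t$.
The second holds because odd operators on the two outputs of a beam splitter anticommute.
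It implies that a large self-energy cannot decay slowly.
Together they bound the self-energy in terms of~$\delta$.
The entropy production is a singular function of the self-energy, and we handle the singularity by rescaling $s$ and~$t$ simultaneously.
No result from additive combinatorics is used.

\subsection{Prior work}
The fermionic central limit theorem is due to Hudson~\cite{Hudson}, and fermionic entropy power inequalities appear in~\cite{Aza,LyuBu}.
Entropies of self-convolutions were proposed as measures of non-Gaussianity in~\cite{LyuBu,Coffman}.
A quantum Ruzsa divergence for qudits was introduced in~\cite{BGJ}.
The mean quasiparticle number in Theorem~\ref{thm:pure}(i) is comparable to the covariance-based measure of non-Gaussianity studied in~\cite{Sierant,Leone}.

The analyses in~\cite{BCWW,Iyer,Rad,West} bound the infidelity by a constant times a rejection probability, so they give no lower bound on a fidelity that is small.
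Girardi et al.~\cite{Girardi} asked whether the stabilizer techniques for small overlaps extend to bosonic Gaussian states.
We know of no earlier inverse theorem for the entropy of fermionic convolution that holds at all scales.

Classical entropy jump inequalities assume a Poincar\'e inequality~\cite{BBN,JB,BN}, and the optimal entropic rate in the bosonic central limit theorem was obtained in~\cite{BM} under a similar assumption.
Qualitative $L^1$ stability of the classical entropy power inequality without moment assumptions is proved in~\cite{EGK}.
Our use of orthogonal decompositions follows~\cite{JB,MB}.
The fact that anticommutation suppresses odd correlations also underlies the fermionic de Finetti theorem of~\cite{KZE}.
Section~\ref{sec:pure} uses a Hilbert--Schmidt bound on fermionic reduced density matrices, of the kind conjectured in~\cite{CLR} and proved up to constants for a fixed number of particles in~\cite{Christiansen,Visconti}.
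Our counterexample is built from antisymmetric states, which are a well-known source of gaps between entanglement measures~\cite{CSW}.

\section{Preliminaries}\label{sec:prelim}
Logarithms are natural and $H$ is the binary entropy.
We use that $X\mapsto\tr f(X)$ is monotone (respectively convex) on Hermitian matrices when $f$ is.

\paragraph{States.}
See~\cite{Bravyi} for background.
Let $\cA$ be the operator algebra of $m$ modes, generated by Majorana operators $c_1,\dots,c_{2m}$.
The \emph{linear} operators are $\ell_b=\sum_jb_jc_j/\sqrt2$ for $b\in\CC^{2m}$, and they satisfy $\{\ell_b^\dagger,\ell_{b'}\}=\ip{b,b'}$.
The covariance matrix of an even state is $(\Gamma_\rho)_{jk}=\frac{\mathrm i}2\ip{[c_j,c_k]}_\rho$.
We mostly use $Q_\rho=\frac12(I-\mathrm i\Gamma_\rho)$, which satisfies
\[
 \ip{b,Q_\rho b'}=\ip{\ell_b^\dagger\ell_{b'}}_\rho,\qquad 0\leq Q_\rho\leq I,\qquad \tr Q_\rho=m.
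\]
Block diagonalizing $\Gamma_\rho$ gives the \emph{natural modes} $a_1,\dots,a_m$, with $\ip{a_i^\dagger a_j}_\rho=n_j\delta_{ij}$, $\ip{a_ia_j}_\rho=0$, and $n_j\leq\frac12$.
The eigenvalues of $Q_\rho$ are the $n_j$ and $1-n_j$, so $\nu=\min_jn_j$.
In the Gaussian state $\gamma_\rho$ these modes are occupied independently with probabilities~$n_j$.
One has $D(\rho\|\gamma_\rho)=S(\gamma_\rho)-S(\rho)$.

\paragraph{Convolution.}
Consider $n$ registers with mutually anticommuting Majorana operators $c_{j,a}$, $1\le a\le n$, in a product of even states.
For a unit vector $v\in\RR^n$, let $h\mapsto h(v)$ be the embedding of $\cA$ that sends $c_j$ to $\sum_av_ac_{j,a}$.
The \emph{state on $v$} is $h\mapsto\ip{h(v)}$.
If $v\perp w$ and $h,h'$ are odd, then $h(v)$ and $h'(w)$ anticommute.
For two registers in the states $\rho$ and~$\sigma$, we write $\rho\boxplus_\lambda\sigma$ for the state on $(\sqrt\lambda,\pm\sqrt{1-\lambda})$, and $\boxplus$ for $\boxplus_{1/2}$.
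The sign does not matter because $\sigma$ is even.
This state has one-body matrix $\lambda Q_\rho+(1-\lambda)Q_\sigma$, and it is Gaussian if $\rho$ and $\sigma$ are.
Copies of one Gaussian state are invariant under rotations of the registers.

\paragraph{Partial expectations.}
Define $\EE_a(xy)=\ip x\,y$ for $x$ in the algebra of register $a$ and $y$ in the algebra of the other registers.
Since odd $x$ have expectation zero, $\EE_a$ is a bimodule map over the latter algebra, and it preserves adjoints, parity, and the state.
Hence the $\EE_a$ are commuting orthogonal projections for both forms $\ip{x^\dagger y}$ and $\ip{yx^\dagger}$.
The same is then true for
\[
 \norm h_s^2\coloneqq\ip{h^\dagger h}+s\,\ip{\{h^\dagger,h\}}\qquad(s>0).
\]

All entropic quantities below are continuous in the states.
In proving inequalities between them we may therefore assume that the states are \emph{faithful}, that is, of full rank.

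\section{Entropy production from the self-energy}\label{sec:selfenergy}
Let $\rho$ be faithful.
Give the odd operators in $\cA$ the inner product $(h,h')=\ip{\{h^\dagger,h'\}}_\rho$.
Then $b\mapsto\ell_b$ is an isometry, whatever the state.
Let $\cN_\rho$ be the orthogonal complement of the linear operators.
Define an operator $\hat Q$ on this space by $(h,\hat Qh')=\ip{h^\dagger h'}_\rho$.
Then $0<\hat Q<I$, and with respect to $\CC^{2m}\oplus\cN_\rho$ we can write
\[
 \hat Q=\begin{pmatrix}Q_\rho&T^\dagger\\ T&Q_\perp\end{pmatrix}.
\]
The \emph{self-energy} of $\rho$ is $\Sigma_\rho(s)\coloneqq T^\dagger(Q_\perp+s)^{-1}T$.

\begin{lemma}\label{lem:sigma}
For $s>0$ the following hold.
\begin{enumerate}[(i),itemsep=0pt]
\item $0\leq\Sigma_\rho(s)\leq Q_\rho$, and the upper left block of $(\hat Q+s)^{-1}$ is $(Q_\rho+s-\Sigma_\rho(s))^{-1}$.
\item $\Sigma_\rho(s)$ is convex in $s$, and $(1+s)\Sigma_\rho(s)$ is nonincreasing in $s$.
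\item $\ip{b,\Sigma_\rho(s)b}=\max_{h\in\cN_\rho}\bigl(2\Re\ip{\ell_b^\dagger h}_\rho-\norm h_s^2\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the Schur complement formula together with $\hat Q>0$.
Part (ii) follows from $0<Q_\perp<I$.
The expression in (iii) equals $2\Re(Tb,h)-(h,(Q_\perp+s)h)$, and we complete the square.
\end{proof}

Fix a faithful Gaussian state $\gamma$ and write $R=Q_\gamma$.
The heat flow towards $\gamma$ is $\rho^{(t)}\coloneqq\rho\boxplus_{1/(1+t)}\gamma$ for $t\geq0$.
It satisfies $\rho^{(1)}=\rho\boxplus\gamma$ and $\rho^{(t)}\to\gamma$ as $t\to\infty$.
Put
\begin{align*}
 \Sigma_\rho(s,t)&\coloneqq(1+t)\,\Sigma_{\rho^{(t)}}(s),\\
 M_\rho(s,t)&\coloneqq(R+s)^{-1/2}\bigl(\Sigma_\rho(s,t)+R-Q_\rho\bigr)(R+s)^{-1/2}.
\end{align*}

\begin{proposition}[De Bruijn identity]\label{prop:debruijn}
We have $\partial_tS(\rho^{(t)})=\int_0^\infty\tr f_t(M_\rho(s,t))\dd s$, where
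\begin{equation}\label{eq:f}
 f_t(x)\coloneqq\frac1{1+t-x}-\frac1{1+t}=\frac1{(1+t)^2}\Bigl(x+\frac{x^2}{1+t-x}\Bigr)\qquad(x<1+t).
\end{equation}
\end{proposition}
\begin{proof}
Let $\ell_\alpha$ run over the $2m$ operators $a_j,a_j^\dagger$, for the natural modes of~$\gamma$.
They correspond to an eigenbasis of $R$, with eigenvalues $r_\alpha=\ip{\ell_\alpha^\dagger\ell_\alpha}_\gamma$.
In the time $\log(1+t)$, the flow is the fermionic Ornstein--Uhlenbeck semigroup.
Expanding the beam splitter to second order in its angle gives the usual generator: for $\omega=\rho^{(t)}$,
\[
 (1+t)\,\partial_t\omega=\sum_\alpha(1-r_\alpha)\bigl(\ell_\alpha\omega\ell_\alpha^\dagger-\tfrac12\{\ell_\alpha^\dagger\ell_\alpha,\omega\}\bigr).
\]
Take an eigenbasis $\ket x$ of $\omega$ of definite parity, with eigenvalues~$p_x$.
An odd matrix unit $\ket x\langle y\rvert$ has squared norm $p_x+p_y$, and it is an eigenvector of the operator $\hat Q$ of $\omega$ with eigenvalue $p_y/(p_x+p_y)$.
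Let $\pi_\alpha$ be the spectral measure of $\hat Q$ in the unit vector~$\ell_\alpha$. Then
\[
 (1+t)\,\partial_tS(\omega)=\sum_\alpha(1-r_\alpha)\sum_{x,y}\abs{\ip{x|\ell_\alpha|y}}^2p_y\log\frac{p_y}{p_x}
 =\sum_\alpha(1-r_\alpha)\int q\log\frac q{1-q}\dd\pi_\alpha(q).
\]
Replacing $\ell_\alpha$ by its adjoint replaces $r_\alpha$ by $1-r_\alpha$ and $q$ by $1-q$.
Doing this in the terms with $\log(1-q)$ turns the sum into $\sum_\alpha\int(q-r_\alpha)\log q\dd\pi_\alpha$.
Now
\[
 \int_0^L\Bigl(\frac{r+s}{q+s}-1\Bigr)\dd s=(q-r)\log q-(q-r)\log(q+L),
\]
and $\sum_\alpha\int(q-r_\alpha)\dd\pi_\alpha=\tr(Q_\omega-R)=0$.
Letting $L\to\infty$ and using Lemma~\ref{lem:sigma}(i), we get
\[
 (1+t)\,\partial_tS(\omega)=\int_0^\infty\tr\bigl[(R+s)(Q_\omega+s-\Sigma_\omega(s))^{-1}-I\bigr]\dd s.
\]
Finally, $Q_\omega=R+(Q_\rho-R)/(1+t)$, so $Q_\omega+s-\Sigma_\omega(s)=(R+s)^{1/2}\bigl(I-\frac{M_\rho(s,t)}{1+t}\bigr)(R+s)^{1/2}$.
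\end{proof}

\section{The self-energy under convolution}\label{sec:three}
By Lemma~\ref{lem:sigma}(iii), we can bound the self-energy of an output by turning its test operators $h$ into test operators for the inputs.
All states in the next three statements are faithful.

\begin{lemma}\label{lem:restrict}
Split the registers into two groups, and let $v=\alpha v'+\beta v''$, where $v,v',v''$ are unit vectors and $v',v''$ are supported on the first and second group.
Let $\omega$ and $\omega'$ be the states on $v$ and~$v'$.
If $h\in\cN_\omega$, then the expectation of $h(v)$ over the second group is $h'(v')$ for some $h'\in\cN_{\omega'}$.
\end{lemma}
\begin{proof}
The operator $h(v)$ is a sum of products $x(v')y(v'')$, so its partial expectation is $h'(v')$ with $h'$ odd.
Since $v'-\alpha v\perp v$, the operator $\ell_b(v')^\dagger-\alpha\ell_b(v)^\dagger$ anticommutes with $h(v)$. Therefore
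\[
 \ip{\{\ell_b^\dagger,h'\}}_{\omega'}=\ip{\{\ell_b(v')^\dagger,h(v)\}}=\alpha\ip{\{\ell_b^\dagger,h\}}_\omega=0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:wick}
Let $\gamma$ be Gaussian and $h\in\cN_\gamma$.
Then $\ip{\ell_b^\dagger h}_\gamma=0$ for all $b$, so $\Sigma_\gamma=0$.
If two registers are in the state $\gamma$ and $v=(\sqrt\theta,\sqrt{1-\theta})$, then $\norm{\EE_2h(v)}_s^2\leq\theta^3\norm h_s^2$.
\end{lemma}
\begin{proof}
Write $h=h_1+h_3+\cdots$, where $h_k$ is homogeneous of degree $k$ and Wick ordered with respect to~$\gamma$.
By Wick's theorem, different degrees are orthogonal for both $\ip{x^\dagger y}$ and $\ip{yx^\dagger}$, and $\EE_2h_k(v)=\theta^{k/2}h_k(e_1)$.
The condition $h\in\cN_\gamma$ thus says that $h_1=0$, and both claims follow.
\end{proof}

\begin{theorem}\label{thm:three}
Let $\kappa=2^{2/3}$. For $s>0$, $t\geq0$, and $0<\lambda<1$,
\begin{align}
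 \Sigma_{\rho\boxplus_\lambda\sigma}(s)&\leq\lambda\Sigma_\rho(s)+(1-\lambda)\Sigma_\sigma(s),\label{eq:stam}\\
 \Sigma_{\rho\boxplus\sigma}(s,t)&\leq\tfrac12\Sigma_\rho(s,\kappa t)+\tfrac12\Sigma_\sigma(s,\kappa t),\label{eq:amplify}\\
 \Sigma_\rho(s,2t+1)&\leq\Sigma_\rho(2s,t).\label{eq:noclone}
\end{align}
Moreover, $\Sigma_\rho(s,t)$ is nonincreasing in $t$, and so $0\leq\Sigma_\rho(s,t)\leq Q_\rho$.
\end{theorem}
\begin{proof}
We start with \eqref{eq:stam}.
Let $v=(\sqrt\lambda,\sqrt{1-\lambda})$ and $h\in\cN_{\rho\boxplus_\lambda\sigma}$.
By Lemma~\ref{lem:restrict}, $\EE_2h(v)=h_1(e_1)$ and $\EE_1h(v)=h_2(e_2)$ with $h_1\in\cN_\rho$ and $h_2\in\cN_\sigma$.
Since $\EE_1\EE_2h(v)=0$, we have $\norm{h_1}_s^2+\norm{h_2}_s^2\leq\norm h_s^2$. Also
\begin{equation}\label{eq:split}
 \ip{\ell_b^\dagger h}=\sqrt\lambda\,\ip{\ell_b^\dagger h_1}_\rho+\sqrt{1-\lambda}\,\ip{\ell_b^\dagger h_2}_\sigma.
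\end{equation}
Lemma~\ref{lem:sigma}(iii) gives \eqref{eq:stam}.
Monotonicity in $t$ follows because $\Sigma_\gamma=0$ and $\rho^{(t')}=\rho^{(t)}\boxplus_{(1+t)/(1+t')}\gamma$ for $t'>t$.

For \eqref{eq:noclone}, use the same notation with $\lambda=\frac12$ and inputs $\rho^{(t)}$ and $\gamma$, so that the output is $\rho^{(2t+1)}$.
The last term of \eqref{eq:split} vanishes by Lemma~\ref{lem:wick}.
Let $v_\pm=(1,\pm1)/\sqrt2$.
Since $\gamma$ is even, $2h_1(e_1)=\EE_2\bigl(h(v_+)+h(v_-)\bigr)$.
The operators $h(v_+)^\dagger$ and $h(v_-)$ anticommute, so
\[
 4\ip{\{h_1^\dagger,h_1\}}\leq2\ip{\{h^\dagger,h\}}.
\]
Together with $\ip{h_1^\dagger h_1}\leq\ip{h^\dagger h}$ this gives $\norm{h_1}_{2s}\leq\norm h_s$.
Hence $\Sigma_{\rho^{(2t+1)}}(s)\leq\frac12\Sigma_{\rho^{(t)}}(2s)$, which is \eqref{eq:noclone}.

For \eqref{eq:amplify}, take four registers in the states $\rho,\sigma,\gamma,\gamma$.
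Let $\theta=\kappa/2$, so that $\theta^3=\frac12$, and put
\[
 w=\sqrt\theta\,e_3+\sqrt{1-\theta}\,e_4,\qquad
 v=\frac{e_1+e_2+\sqrt{2t}\,w}{\sqrt{2(1+t)}},\qquad
 v_i=\frac{e_i+\sqrt{\kappa t}\,e_3}{\sqrt{1+\kappa t}}\quad(i=1,2).
\]
The states on $v,v_1,v_2$ are $(\rho\boxplus\sigma)^{(t)}$, $\rho^{(\kappa t)}$, and $\sigma^{(\kappa t)}$.
Note that the same noise register is assigned to both inputs.
Let $h\in\cN_{(\rho\boxplus\sigma)^{(t)}}$ and $x=h(v)$.
By Lemma~\ref{lem:restrict},
\[
 \EE_2\EE_4x=h_1(v_1),\qquad\EE_1\EE_4x=h_2(v_2),\qquad\EE_1\EE_2x=h_0(w),
\]
with $h_1\in\cN_{\rho^{(\kappa t)}}$, $h_2\in\cN_{\sigma^{(\kappa t)}}$, and $h_0\in\cN_\gamma$.
Lemma~\ref{lem:wick} gives $2\norm{\EE_1\EE_2\EE_4x}_s^2\leq\norm{\EE_1\EE_2x}_s^2$. Therefore
\begin{align*}
 \norm{h_1}_s^2+\norm{h_2}_s^2
 &=\norm{(1-\EE_1)\EE_2\EE_4x}_s^2+\norm{\EE_1(1-\EE_2)\EE_4x}_s^2+2\norm{\EE_1\EE_2\EE_4x}_s^2\\
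 &\leq\norm{(1-\EE_1)\EE_2x}_s^2+\norm{\EE_1(1-\EE_2)x}_s^2+\norm{\EE_1\EE_2x}_s^2\leq\norm h_s^2.
\end{align*}
By Lemmas~\ref{lem:restrict} and~\ref{lem:wick}, $\ip{\ell_b(e_a)^\dagger x}=0$ for $a=3,4$.
It follows that $\ip{\ell_b^\dagger h_i}=\ip{\ell_b(e_i)^\dagger x}/\sqrt{1+\kappa t}$, and so
\[
 \ip{\ell_b^\dagger h}=\sqrt{\frac{1+\kappa t}{2(1+t)}}\,\bigl(\ip{\ell_b^\dagger h_1}+\ip{\ell_b^\dagger h_2}\bigr).
\]
Lemma~\ref{lem:sigma}(iii) now gives \eqref{eq:amplify}.
\end{proof}

The first inequality recovers the known entropy power inequality, which we will need for pure states.

\begin{corollary}[cf.~\cite{Aza,LyuBu}]\label{cor:epi}
For all even states, $S(\rho\boxplus_\lambda\sigma)\geq\lambda S(\rho)+(1-\lambda)S(\sigma)$.
\end{corollary}
\begin{proof}
The flow commutes with $\boxplus_\lambda$, so \eqref{eq:stam} gives $M_{\rho\boxplus_\lambda\sigma}\leq\lambda M_\rho+(1-\lambda)M_\sigma$.
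The function $f_t$ is increasing and convex.
Integrate Proposition~\ref{prop:debruijn} over $t\geq0$.
\end{proof}

\section{The inverse theorem}\label{sec:inverse}
Let $\rho_1,\rho_2$ be faithful, let $\delta=d[\rho_1;\rho_2]$, and choose $\gamma$ with $R=\frac12(Q_{\rho_1}+Q_{\rho_2})$.
Write $Q_i,\Sigma_i,M_i$ for the matrices of~$\rho_i$.
A bar denotes the average over $i=1,2$.
Integrals run over $(0,\infty)$ unless limits are shown.
From $0\leq\Sigma_i\leq Q_i\leq2R$ we get
\begin{equation}\label{eq:range}
 -\frac R{R+s}\leq M_i\leq\frac R{R+s},\qquad 0\leq\bar M\leq\frac R{R+s}.
\end{equation}
In particular $\norm{M_i}_\infty\leq1/(1+s)$.
Since $\tr(R-Q_i)=0$, Lemma~\ref{lem:sigma}(ii) shows that $\tr M_i=O((1+s)^{-2})$ uniformly in~$t$.
By \eqref{eq:f}, the integrals below therefore converge absolutely.

\subsection{Bounding the self-energy}
Define the nonnegative quantities
\begin{align*}
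 \mathsf D_i&\coloneqq\iint\tr\bigl[f_t(M_i(s,t))-f_t(M_i(s,\kappa t))\bigr]\dd s\dd t,\\
 \mathsf J&\coloneqq\iint\tr\bigl[\tfrac12f_t(M_1(s,\kappa t))+\tfrac12f_t(M_2(s,\kappa t))-f_t(\bar M(s,\kappa t))\bigr]\dd s\dd t.
\end{align*}
By \eqref{eq:amplify} we have $M_{\rho_1\boxplus\rho_2}(s,t)\leq\bar M(s,\kappa t)$.
Integrating Proposition~\ref{prop:debruijn} for $\rho_1$, $\rho_2$, and $\rho_1\boxplus\rho_2$ gives
\begin{equation}\label{eq:budget}
 \bar{\mathsf D}+\mathsf J\leq\delta.
\end{equation}
We use this to bound, in turn, a linear, a quadratic, and a singular function of~$M_i$.
The function
\[
 A_i(t)\coloneqq\int\tr\bigl[\Sigma_i(s,t)(R+s)^{-1}\bigr]\dd s
\]
is continuous and nonincreasing, and it differs from $\int\tr M_i\dd s$ by a constant.
Let $\xi_i=-\mathrm dA_i$ be the corresponding positive measure.

\begin{lemma}\label{lem:linear}
We have $\displaystyle\mathsf L_i\coloneqq\int\frac{\min\{x,1\}}{1+x}\dd\xi_i(x)\leq11\,\mathsf D_i$.
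\end{lemma}
\begin{proof}
On $[-1,1)$ we have $f_t'\geq(2+t)^{-2}$. Hence
\[
 \mathsf D_i\geq\int\frac{A_i(t)-A_i(\kappa t)}{(2+t)^2}\dd t=\int\frac{(\kappa-1)x}{(2\kappa+x)(2+x)}\dd\xi_i(x).
\]
The ratio of the two integrands is convex on $[0,1]$ and decreasing on $[1,\infty)$.
Its values at $0$ and $1$ are $4\kappa/(\kappa-1)$ and $3(2\kappa+1)/(2\kappa-2)$, which are both less than~$11$.
\end{proof}

The next step uses the anticommutation inequality \eqref{eq:noclone}. Put
\[
 G(t)\coloneqq\int\tr\Bigl[\bar\Sigma(s,t)\frac R{(R+s)(2R+s)}\Bigr]\dd s,\qquad
 \mathsf P_i\coloneqq\int_0^1\!\int\tr M_i(s,t)^2\dd s\dd t.
\]

\begin{lemma}\label{lem:quadratic}
We have $\int_0^1G(t)\dd t\leq22\,\bar{\mathsf D}$ and $\mathsf P_1+\mathsf P_2\leq88\,\delta$.
\end{lemma}
\begin{proof}
By \eqref{eq:noclone} and the substitution $2s\to s$,
\[
 \bar A(2t+1)\leq\int\tr\bigl[\bar\Sigma(s,t)(2R+s)^{-1}\bigr]\dd s=\bar A(t)-G(t).
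\]
For given $x$, the set of $t\in[0,1]$ with $t<x\leq2t+1$ has measure $x$ if $x\leq1$ and $(3-x)_+/2$ otherwise.
This is at most $2\min\{x,1\}/(1+x)$.
So $\int_0^1G\leq2\bar{\mathsf L}\leq22\bar{\mathsf D}$.
Moreover, by \eqref{eq:range},
\[
 G(t)=\int\tr\Bigl[\bar M\frac R{2R+s}\Bigr]\dd s\geq\frac12\int\tr\Bigl[\bar M\frac R{R+s}\Bigr]\dd s\geq\frac12\int\tr\bar M^2\dd s.
\]
Let $Z=\frac12(M_1-M_2)$.
The function $f_t(x)-x^2/(2+t)^3$ is convex on $[-1,1)$, so the integrand of $\mathsf J$ is at least $(2+t)^{-3}\tr Z(s,\kappa t)^2$.
Restricting to $t\leq1/\kappa$ gives
\[
 \int_0^1\!\int\tr Z(s,t)^2\dd s\dd t\leq\kappa(2+1/\kappa)^3\,\mathsf J\leq29\,\mathsf J.
\]
Since $\tr M_1^2+\tr M_2^2=2\tr\bar M^2+2\tr Z^2$, we obtain $\mathsf P_1+\mathsf P_2\leq88\bar{\mathsf D}+58\mathsf J$.
Now apply \eqref{eq:budget}.
\end{proof}

\begin{lemma}\label{lem:singular}
We have $\displaystyle\mathsf B_i\coloneqq\int_0^1\!\int\tr\frac{M_i^2}{1+t-M_i}\dd s\dd t\leq3\,\mathsf D_i+15\,\mathsf P_i$.
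\end{lemma}
\begin{proof}
We drop the index $i$.
The matrix $K(s)=Q+s-\Sigma(s,t)$ is positive and concave in $s$ by Lemma~\ref{lem:sigma}(ii), so $K(\kappa s)\leq\kappa K(s)$.
Since $I-M=(R+s)^{-1/2}K(s)(R+s)^{-1/2}$, this gives
\[
 I-M(\kappa s,t)\leq\kappa\,V\bigl(I-M(s,t)\bigr)V,\qquad V=\Bigl(\frac{R+s}{R+\kappa s}\Bigr)^{1/2}\leq I.
\]
Let $\mu_j(s,t)$ be the ordered eigenvalues of $M(s,t)$.
By the min-max principle, $1-\mu_j(\kappa s,t)\leq\kappa(1-\mu_j(s,t))$.
Put $y_j(s,t)=1+t-\mu_j(s,t)$ and $y_j'(s,t)=1+t-\mu_j(s,\kappa t)$. Then
\begin{equation}\label{eq:scale}
 y_j(s,t)\leq y_j'(s,t),\qquad y_j(\kappa s,\kappa t)\leq\kappa\,y_j'(s,t).
\end{equation}
Let $X=\sum_j\iint(1/y_j-2)_+\dd s\dd t$.
It is finite because $y_j\geq t+s/(1+s)$.
By the first inequality in \eqref{eq:scale},
\[
 \mathsf D=\sum_j\iint\Bigl(\frac1{y_j}-\frac1{y_j'}\Bigr)\geq\sum_j\iint\Bigl(\frac1{y_j}-2\kappa\Bigr)_+-\sum_j\iint\Bigl(\frac1{y_j'}-2\kappa\Bigr)_+.
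\]
By the second inequality in \eqref{eq:scale}, the last integrand is at most $\kappa\,(1/y_j(\kappa s,\kappa t)-2)_+$.
Rescaling both variables shows that the last sum is at most $X/\kappa$.
If $y_j<\frac12$, then $t<1$ and $\mu_j>\frac12$.
The sets where this happens thus have total measure at most $4\mathsf P$, and the first sum on the right is at least $X-8(\kappa-1)\mathsf P$.
Rearranging,
\[
 X\leq\frac\kappa{\kappa-1}\,\mathsf D+8\kappa\,\mathsf P.
\]
Finally $\mu_j^2/y_j\leq2\mu_j^2+(1/y_j-2)_+$, so $\mathsf B\leq2\mathsf P+X$.
The claim follows from $\kappa/(\kappa-1)<3$ and $8\kappa<13$.
\end{proof}

\subsection{Ruzsa distance and relative entropy}

\begin{proof}[Proof of Theorem~\ref{thm:pfr}]
Write $\rho_1=\rho$ and $\rho_2=\sigma$, which we may take to be faithful.
Since $\rho_i^{(1)}=\rho_i\boxplus\gamma$,
\[
 2\,d[\rho_i;\gamma]=\int_0^1\partial_tS(\rho_i^{(t)})\dd t-\int_1^\infty\partial_tS(\rho_i^{(t)})\dd t.
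\]
Insert Proposition~\ref{prop:debruijn}, and split $f_t$ into the two terms on the right of \eqref{eq:f}.
The second term is nonnegative and contributes at most~$\mathsf B_i$.
The weight $(1+t)^{-2}$ has mass $\frac12$ on each interval, so constants cancel and the linear term contributes
\[
 \int_0^1\frac{A_i(t)}{(1+t)^2}\dd t-\int_1^\infty\frac{A_i(t)}{(1+t)^2}\dd t=\mathsf L_i.
\]
Lemmas~\ref{lem:linear} and~\ref{lem:singular} give $2d[\rho_i;\gamma]\leq14\mathsf D_i+15\mathsf P_i$.
By \eqref{eq:budget} and Lemma~\ref{lem:quadratic},
\[
 d[\rho_1;\gamma]+d[\rho_2;\gamma]\leq14\delta+660\delta\leq700\delta.
\]

For the lower bound, take four registers in the states $\rho,\sigma,\gamma,\gamma$.
For orthonormal vectors $v,w$, let $S(v)$ and $S(v,w)$ be the entropies of the corresponding modes.
Put $u_\pm=(e_1\pm e_2)/\sqrt2$, $w_\pm=(e_3\pm e_4)/\sqrt2$, and $v_\pm=(u_\pm+w_\pm)/\sqrt2$.
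Each of $w_\pm$ carries a copy of $\gamma$ that is independent of everything else, and the joint state is invariant under changing its sign.
Strong subadditivity for even states~\cite{AM}, applied to the pairs $(u_+\pm w_+)/\sqrt2$ and $(u_-\pm w_-)/\sqrt2$, therefore gives
\begin{align*}
 2S(v_+,v_-)&\geq S(u_+,v_-)+S(v_-)+S(\gamma),\\
 2S(u_+,v_-)&\geq S(u_+,u_-)+S(u_+)+S(\gamma),\\
 2S(v_-)&\geq S(u_-)+S(\gamma).
\end{align*}
Hence $4S(v_+,v_-)\geq S(\rho)+S(\sigma)+2S(\rho\boxplus\sigma)+4S(\gamma)$.
The vectors $v_\pm$ span the same plane as $e_1+e_3$ and $e_2+e_4$, so $S(v_+,v_-)=S(\rho\boxplus\gamma)+S(\sigma\boxplus\gamma)$.
Rearranging gives $4d[\rho;\gamma]+4d[\sigma;\gamma]\geq2d[\rho;\sigma]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
The lower bound holds because $S(\rho\boxplus\rho)\leq S(\gamma_\rho)$.
For the upper bound, take $\rho_1=\rho_2=\rho$ faithful, so that $\gamma=\gamma_\rho$ and $0\leq M\leq I$.
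On $[0,1]$ we have $f_t(x)\leq x/(t(1+t))$. Thus
\[
 D(\rho\|\gamma)=2d[\rho;\gamma]+2\int_1^\infty\partial_tS(\rho^{(t)})\dd t\leq700\delta+2A(1)\log2.
\]
By Lemma~\ref{lem:quadratic} there is $t\leq1$ with $G(t)\leq22\delta$, and it suffices to bound $A(t)\geq A(1)$.
Let $r_\alpha$ be the eigenvalues of $R$, and let $\sigma_\alpha(s)$ be the diagonal entries of $\Sigma(s,t)$ in an eigenbasis of~$R$.
Then $A(t)=\sum_\alpha A_\alpha$ and $G(t)=\sum_\alpha G_\alpha$, where, with $r=r_\alpha$,
\[
 A_\alpha=\int\frac{\sigma_\alpha(s)}{r+s}\dd s,\qquad G_\alpha=\int\frac{r\,\sigma_\alpha(s)}{(r+s)(2r+s)}\dd s.
\]
The range $s\leq r$ contributes at most $3G_\alpha$ to $A_\alpha$.
Since $\sigma_\alpha$ is nonincreasing, this also shows that $\sigma_\alpha(r)\log2\leq3G_\alpha$.
By Lemma~\ref{lem:sigma}(ii), the range $s\geq r$ contributes at most
\[
 \sigma_\alpha(r)\int_r^\infty\frac{1+r}{(1+s)s}\dd s\leq2\sigma_\alpha(r)\log(1+1/r).
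\]
Hence $A_\alpha\leq12G_\alpha\log(e/r_\alpha)$.
The first bound follows from $r_\alpha\geq\nu$.
For the second, $\sigma_\alpha\leq r_\alpha$ implies $G_\alpha\leq r_\alpha$, and Jensen's inequality gives $A(t)\leq12G(t)\log(2em/G(t))$.
This is at most $C\delta\log(2em/\delta)$, because $G(t)\leq22\delta$, $\delta\leq m$, and $x\log(2em/x)$ increases on $[0,2m]$.

To see that the logarithms are needed, let $\psi=\sqrt{1-\nu}\,\ket{0\cdots0}+\sqrt\nu\,\ket{1\cdots1}$, where $0<\nu\leq\frac14$ and $m\geq\max\{4,\log(1/\nu)\}$ is even.
Then $D(\psi\|\gamma_\psi)=mH(\nu)\geq m\nu\log(1/\nu)$.
The state $\psi\boxplus\psi$ contains no particles with probability at least $1-2\nu$.
So $\delta\leq H(2\nu)+2\nu m\log2\leq Cm\nu$, and both upper bounds are attained up to a constant factor.
\end{proof}

\section{Pure states}\label{sec:pure}
Once a Gaussian vacuum is chosen, a pure state is a polynomial $\psi(x)$ in anticommuting variables that stand for the creation operators.
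The entropy $S(\psi\boxplus_\lambda\phi)$ is then the entanglement entropy between $x$ and $y$ of
\begin{equation}\label{eq:poly}
 \psi\bigl(\sqrt\lambda\,x+\sqrt{1-\lambda}\,y\bigr)\,\phi\bigl(\sqrt{1-\lambda}\,x-\sqrt\lambda\,y\bigr).
\end{equation}
For a unit vector $\alpha\in\bigwedge^N\CC^m\subseteq(\CC^m)^{\ot N}$, let $\alpha_k$ be its reduced state on $k$ tensor factors, with trace one.

\subsection{A bound on reduced density matrices}
We need a version of the estimates of~\cite{Christiansen,Visconti} that is uniform in~$k$.

\begin{lemma}\label{lem:hs}
For all $z\geq0$, we have $\sum_k\binom Nk^2\tr(\alpha_k^2)\,z^k\leq(1+z)^N$.
\end{lemma}
\begin{proof}
Put one copy of $\alpha$ in modes $a_i$ and one in modes $b_i$.
The normally ordered exponential
\[
 U=\no{\exp\Bigl(\sqrt z\sum_i(b_i^\dagger a_i-a_i^\dagger b_i)\Bigr)}
\]
is the second quantization of $\sqrt{1+z}$ times a rotation.
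On $2N$ particles it therefore has norm $(1+z)^N$.
Only terms that conserve both particle numbers contribute to $\ip U$.
Under normal ordering, $-b_i^\dagger a_ia_j^\dagger b_j$ equals $(a_j^\dagger a_i)(b_i^\dagger b_j)$. So
\[
 \ip U=\sum_k\frac{z^k}{k!^2}\sum_{I,J\in[m]^k}\ip[\Big]{\no{\prod_la_{j_l}^\dagger a_{i_l}}}\ip[\Big]{\no{\prod_lb_{i_l}^\dagger b_{j_l}}}.
\]
The two factors are $k!\binom Nk\ip{I|\alpha_k|J}$ and its complex conjugate.
Hence $\ip U$ is the sum in the statement.
\end{proof}

Let $\psi$ be a pure state of definite parity, let $g$ be a pure Gaussian state, and put $E(\lambda)=S(\psi\boxplus_\lambda g)$.
Write $\psi=\sum_N\sqrt{P_N}\,\alpha^N$, where $\alpha^N$ is a unit vector with $N$ quasiparticles over~$g$, and let $\bar N=\ip{N_g}_\psi$.
Count the particles at both outputs.
If the counts are $k$ and $N-k$, the remaining state has entanglement entropy $S(\alpha^N_k)$.
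Local measurements do not increase the average entanglement entropy, so
\begin{equation}\label{eq:count}
 E(\lambda)\geq\sum_NP_N\sum_kp_{N,k}\,S(\alpha^N_k),\qquad p_{N,k}=\binom Nk\lambda^k(1-\lambda)^{N-k}.
\end{equation}

\begin{lemma}\label{lem:loss}
For $0<\lambda<1$, we have $E(\lambda)\geq H(\lambda)\bar N$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:hs} with $z=\lambda/(1-\lambda)$ says that $\sum_kp_{N,k}\binom Nk\tr\bigl((\alpha^N_k)^2\bigr)\leq1$.
Since $S(\omega)\geq-\log\tr\omega^2$, Jensen's inequality gives
\[
 \sum_kp_{N,k}S(\alpha^N_k)\geq\sum_kp_{N,k}\log\binom Nk=NH(\lambda)+\sum_kp_{N,k}\log p_{N,k}\geq NH(\lambda)-\log(m+1).
\]
Apply this and \eqref{eq:count} to $L$ copies of $\psi$ and $g$, viewed as states on $Lm$ modes.
We get $LE(\lambda)\geq LH(\lambda)\bar N-\log(Lm+1)$, and we let $L\to\infty$.
\end{proof}

\subsection{Quasiparticles and Gaussian fidelity}

\begin{proof}[Proof of Theorem~\ref{thm:pure}(i)]
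Let $g$ be the vacuum of the natural modes of~$\psi$, so that $\bar N=\sum_jn_j$.
Since $d[\psi;g]=E(\frac12)$, the first inequality is Lemma~\ref{lem:loss}.
By Theorem~\ref{thm:pfr}, the state $\gamma=\gamma_\psi$ satisfies $d[\psi;\gamma]\leq350\delta$.
It remains to replace $\gamma$ by~$g$.

Let $\theta=1/20$ and $\lambda=\theta/(1+\theta)$.
Then $\gamma=g\boxplus_\theta\gamma'$, where $\gamma'$ is the Gaussian state with occupations $n_j/(1-\theta)$.
Hence $\psi\boxplus\gamma=(\psi\boxplus_{1-\lambda}g)\boxplus_{(1+\theta)/2}\gamma'$.
The two outputs in \eqref{eq:poly} have equal entropies, so $E(1-\lambda)=E(\lambda)$.
Corollary~\ref{cor:epi} now gives
\begin{equation}\label{eq:replace}
 (1+\theta)E(\lambda)\leq2d[\psi;\gamma]+S(\gamma)-(1-\theta)S(\gamma').
\end{equation}
The derivative of $H(n)-(1-u)H(\frac n{1-u})$ in $u$ is $-\log(1-\frac n{1-u})$.
For $n\leq\frac12$ and $u\leq\theta$, this is at most $2n\log\frac{19}9\leq\frac32n$.
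So $S(\gamma)-(1-\theta)S(\gamma')\leq\frac32\theta\bar N$.
On the other hand, Lemma~\ref{lem:loss} gives $(1+\theta)E(\lambda)\geq\theta\bar N\log21\geq3\theta\bar N$.
The error term in \eqref{eq:replace} is thus at most half of the left-hand side, and $(1+\theta)E(\lambda)\leq4d[\psi;\gamma]$.
Finally $\psi\boxplus_\lambda g=(\psi\boxplus g)\boxplus_{2\lambda}g$, so Corollary~\ref{cor:epi} gives $E(\lambda)\geq2\lambda E(\frac12)$.
We conclude that $d[\psi;g]\leq40\,d[\psi;\gamma]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}(ii)]
A distribution of entropy $h$ has an outcome of probability at least~$e^{-h}$.
Measuring the occupations of the natural modes gives a distribution of entropy at most $\sum_jH(n_j)=D(\psi\|\gamma_\psi)$, and the basis states are Gaussian.
So Theorem~\ref{thm:jump} gives the bound $C\delta\log(2em/\delta)$.

For the other bound, let $g$ be as in~(i) and $E=E(\frac12)$, so that $E$ and $\bar N$ are at most $C\delta$.
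If $\bar N\leq\frac12$, then $F_\GG(\psi)^2\geq P_0\geq1-\bar N\geq e^{-2\bar N}$ and we are done.
Assume $\bar N>\frac12$.
Put $s_N=S(\alpha^N_1)$ for $N\geq2$, and $s_0=s_1=0$.
The sequence $S(\alpha_k^N)$ is concave in $k$ by strong subadditivity and symmetric about $N/2$ (see~\cite{Lemm}).
It is therefore at least $s_N$ for $0<k<N$, and \eqref{eq:count} gives $\sum_NP_Ns_N\leq2E$.
By Markov's inequality, there is $N\leq3\bar N$ with $s_N\leq6E$ and $P_N\geq1/(3+9\bar N)$.

Some Slater determinant over $g$ has squared overlap at least $e^{-Ns_N}$ with~$\alpha^N$.
This is trivial for $N\leq1$.
For $N\geq2$, measure each tensor factor in an eigenbasis of $\alpha^N_1$.
The outcome has entropy at most $Ns_N$, and we antisymmetrize the most likely one.
Slater determinants are Gaussian, so
\[
 -\log F_\GG(\psi)^2\leq18\bar NE+\log(3+9\bar N)\leq18\bar NE+5\bar N\leq C\delta(1+\delta).\qedhere
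\]
\end{proof}

\subsection{The fidelity need not be polynomial}

\begin{proof}[Proof of Theorem~\ref{thm:pure}(iii)]
Let $V=\CC^N$, and take $V^{\ot3}$ as the one-particle space.
Since three is odd, $\mathcal K_k\coloneqq(\bigwedge^kV)^{\ot3}$ is a subspace of $\bigwedge^k(V^{\ot3})$.
Let $\psi$ be a unit vector in the one-dimensional space~$\mathcal K_N$.

Its $k$-particle reduced state is supported on~$\mathcal K_k$.
So $\psi((x\pm y)/\sqrt2)$ is a sum of at most $\sum_k\binom Nk^3\leq8^N$ products of a homogeneous polynomial in $x$ and one in~$y$.
By \eqref{eq:poly}, the output of the beam splitter has Schmidt rank at most $64^N$.
Thus $\delta\leq6N\log2$.

Call $O$ an \emph{$r$-annihilator} if it is a homogeneous polynomial of degree $r$ in the annihilation operators with $\norm{O^\dagger\ket0}\leq1$.
On $k$ particles it acts as $\binom kr^{1/2}$ times the contraction of $r$ tensor factors with $O^\dagger\ket0$.
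In particular it maps $\mathcal K_k$ to $\mathcal K_{k-r}$.
We claim that
\begin{equation}\label{eq:annihilate}
 \norm{O\alpha}^2\leq(2e^3/k)^{r/2}\qquad\text{for unit vectors $\alpha\in\mathcal K_k$ and $r\in\{1,2\}$, $r\le k$.}
\end{equation}
To see this, regard $\alpha$ as a state $\tilde\alpha$ of $3k$ fermions with one-particle space $V\oplus V\oplus V$.
Only the component of $O^\dagger\ket0$ in $\mathcal K_r$ matters.
Contraction with it is $\binom kr^{-3/2}$ times a $3r$-annihilator $\tilde O$ acting on~$\tilde\alpha$.
Lemma~\ref{lem:hs} with $z=r/k$ gives
\[
 \norm{\tilde O\tilde\alpha}^2\leq\binom{3k}{3r}\sqrt{\tr\tilde\alpha_{3r}^2}\leq(ek/r)^{3r/2}.
\]
So $\norm{O\alpha}^2\leq\binom kr^{-2}(ek/r)^{3r/2}$, and \eqref{eq:annihilate} follows from $\binom kr\geq(k/r)^r$.
Iterating, any $1$- and $2$-annihilators $O_1,\dots,O_p$ of total degree $N$ satisfy
\begin{equation}\label{eq:product}
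 \abs{\ip{0|O_p\cdots O_1|\psi}}^2\leq(2e^3)^{N/2}/\sqrt{N!}.
\end{equation}

By the Bloch--Messiah normal form~\cite{BlochMessiah}, every pure Gaussian state can be written in some orthonormal one-particle basis as
\[
 \ket g=a_1^\dagger\cdots a_q^\dagger\prod_l(u_l+v_lB_l^\dagger)\ket0,\qquad u_l>0,\quad u_l^2+\abs{v_l}^2=1,
\]
where the $B_l^\dagger$ fill disjoint pairs of the remaining modes.
Let $\mathcal B$ be the set of $l$ with $u_l^2<\frac12$.
The product over $l\notin\mathcal B$ equals $u\exp(\beta B^\dagger)$, where $B$ is a $2$-annihilator, $\beta^2=\sum_{l\notin\mathcal B}\abs{v_l/u_l}^2$, and
\[
 u=\prod_{l\notin\mathcal B}\bigl(1+\abs{v_l/u_l}^2\bigr)^{-1/2}\leq2^{-\beta^2/2}.
\]
Expand this exponential and the product over~$\mathcal B$.
The $N$-particle part of $\ket g$ becomes a combination of vectors $O_1^\dagger\cdots O_p^\dagger\ket0$.
The absolute values of its coefficients sum to at most
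\[
 \sum_{\substack{T\subseteq\mathcal B,\ j\geq0\\ \abs T+j\leq N/2}}2^{-\abs{\mathcal B\setminus T}/2}\,2^{-\beta^2/2}\frac{\beta^j}{j!}
 \leq2^N\Bigl(\frac1{\sqrt2}+\frac14\Bigr)^{\abs{\mathcal B}}2^{-\beta^2/2}e^{\beta/4}\leq2^{N+1},
\]
where we inserted the factor $2^N4^{-\abs T-j}\geq1$.
With \eqref{eq:product} we obtain
\[
 F_\GG(\psi)^2\leq4^{N+1}(2e^3)^{N/2}/\sqrt{N!}\leq C^NN^{-N/2}.\qedhere
\]
\end{proof}

\end{document}
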